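# A Sharp Gossip Threshold for the Bias of Distributed Particle Filters on Model-Generated Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much gossip a synchronized distributed particle filter needs when its measurements are generated by its own model. We study the time-uniform bias that remains in the limit of infinitely many particles. The signal mixes in m ≥ 2 steps, and each of n conditionally independent sensors has likelihood ratios at most eᵃ. For fixed mixing and sensor parameters, and every symmetric gossip matrix with second largest eigenvalue modulus ρ ∈ (0,1), the worst-case bias has a threshold at [(m−1)(n/2) log cosh(a/2) + O(log n)]/log(1/ρ) iterations per time step. Above it, the bias tends to zero with n for every model. Between a logarithmic number of iterations and the threshold, there is a finite-state model in which the filter becomes nearly certain of a bit that is independent of the data. We also find the optimal power of the potential's lower bound ε_G in the bias bound of Datta Gupta, Coates and Rabbat. For model-generated data, their exponent 2m−1 becomes ⌊m/2⌋/2 if the distortion depends only on the current state and measurement, and ⌊m/2⌋ if it may also use past measurements.**

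***Index Terms*—Communication overhead, consensus, distributed nonlinear filtering, gossip algorithms, lower bounds, stability.**

## I. Introduction

In a synchronized distributed particle filter, all sensors hold the same particles and use gossip to add their local log-likelihoods. Gossip is stopped after finitely many iterations, so the filter runs with a distorted likelihood. The resulting bias does not disappear as the number of particles grows.

Datta Gupta, Coates and Rabbat [1] bounded this bias uniformly in time. If the signal mixes in $m$ steps with constant $\epsilon_M$, the potential lies in $[\epsilon_G,1]$, and its logarithm has relative error at most $\delta$, their bound is

$$\frac{2m\,\delta|\log\epsilon_G|}{\epsilon_M^3\,\epsilon_G^{2m-1}}. \tag{1}$$

They also showed that $O(\log(n/\delta)/\log(1/\rho_A))$ iterations achieve accuracy $\delta$ on $n$ sensors, where $\rho_A$ is the second largest eigenvalue modulus of the gossip matrix. However, $\epsilon_G$ is typically exponentially small in $n$. The bound (1) is then informative only when $\delta$ is exponentially small as well.

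This could be an artifact of the analysis, since (1) covers arbitrary measurement sequences and arbitrary distortions. The experiments in [1] average over measurements drawn from the model, and gossip errors have a very particular form. We ask how far the results improve when both facts are used.

The contributions are as follows. First, we prove a square-root law: on model-generated data, a distortion without memory is amplified by only the square root of an explicit forgetting-time bound. Second, we show that the resulting powers of $\epsilon_G$ are optimal, for distortions with and without memory. Third, we prove a matching lower bound for the actual protocol of [1], including its max-gossip step, on every network. For $m\ge2$, the worst-case value of $\ell\log(1/\rho_A)$ required of $\ell$ iterations is linear in $n$, and we identify its leading constant. All of these results concern the infinite-particle bias.

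### A. Paper Organization

Section II formulates the problem. Section III states the bounds for general distortions, and Section IV gives the gossip threshold. The proofs are in Section V. Section VI evaluates the threshold, Section VII discusses related work, and Section VIII concludes.

### B. Notation

All spaces are standard Borel. We write $\mu(h)=\int h\,\mathrm d\mu$ and $\|\mu-\nu\|_{\rm tv}=\sup_E|\mu(E)-\nu(E)|$, and $D(\mu\|\nu)$ denotes relative entropy. The norm $\|\cdot\|_2$ is Euclidean for vectors and spectral for matrices, and $\mathbf 1$ is the all-ones vector. A *fair sign* is uniform on $\{-1,1\}$. Positive constants $c,C$ may change from line to line. They depend only on $m$ and $\epsilon_M$, and also on $a$ in Theorem 3, its corollary and its proof.

## II. Background and Problem Formulation

### A. The Filtering Problem

The signal $(X_t)_{t\ge0}$ is a Markov chain with initial law $\pi_0$ and kernels $M_t$. At each time $t\ge1$, sensor $j\in\{1,\dots,n\}$ records $Y_{j,t}$ with density $p_{j,t}(\cdot|X_t)$. The measurements are independent given the signal.

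The local potential $G_{j,t}(x,y_j)$ is proportional, as a function of $x$, to $p_{j,t}(y_j|x)$. Put $G_t=\prod_jG_{j,t}$. The predictive and updated distributions satisfy

$$\eta_t=\pi_{t-1}M_t,\qquad \pi_t(\mathrm dx)\propto G_t(x,Y_t)\,\eta_t(\mathrm dx).$$

### B. Consensus-Induced Error

The distributed filter uses $\widehat G_t=G_te^{\psi_t}$ in place of $G_t$. Starting from $\pi_0$, this defines $\widehat\eta_t$ and $\widehat\pi_t$.

The distortion is *static* if $\psi_t$ is a deterministic function of $(x_t,y_t)$, possibly varying with $t$. It is *causal* if $\psi_t$ is a deterministic function of $(x_t,y_{1:t})$. Synchronous gossip restarted at every time step is static. A protocol that consults the current filtering distribution is in general only causal.

We measure the bias by

$$\Xi\overset{\rm def}{=}\sup_{t\ge1}\ \sup_{\|h\|_\infty\le1}\mathbb E\{|[\widehat\eta_t-\eta_t](h)|^2\}^{1/2},$$

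where the expectation is over measurements generated by the model. Always $\Xi\le2$.

### C. Particle Approximations

Define $\Xi^N$ in the same way, using the $N$-particle bootstrap approximation of $\widehat\eta_t$. Under the conditions below, the standard sampling bound [1, eq. (9)], [2, Theorem 7.4.4] applies to the potentials $\widehat G_t$. It bounds the $L_2$ sampling error by a multiple of $N^{-1/2}$, uniformly in time and in the data. Hence $\Xi^N\to\Xi$ as $N\to\infty$. A lower bound on $\Xi$ therefore limits any improvement of the term (1).

## III. Optimal Bounds on the Propagated Bias

### A. Regularity Conditions and Assumptions

- Condition $(M)^{(m)}$: For some $\epsilon_M\in(0,1)$, the kernels $M_{t,t+m}=M_{t+1}\cdots M_{t+m}$ satisfy $M_{t,t+m}(x,\cdot)\ge\epsilon_MM_{t,t+m}(x',\cdot)$ for all $t,x,x'$.
- Condition $(G)_{n,a}$: For some $a>0$, we have $e^{-a}\le G_{j,t}(x,y_j)\le1$ for all $j,t,x,y_j$.

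Condition $(G)$ of [1] is $\epsilon_G\le G_t\le1$. It is the case $n=1$, $a=|\log\epsilon_G|$, with all the measurements regarded as one. The accuracy assumption of [1] is the following.

*Assumption 1:* For some $\delta\in(0,1)$, we have $|\psi_t|\le\delta|\log G_t|$ everywhere.

Put $r=n(m-1)$ and define

$$\theta\overset{\rm def}{=}(1+e^{-a})^{-r}\sum_{i=0}^r\binom ri e^{-a\max(i,r-i)}.$$

Keeping only the middle term, and using $\binom r{\lfloor r/2\rfloor}\ge2^r/(r+1)$, gives

$$\theta\ge\frac{e^{-a/2}}{nm}\cosh(a/2)^{-n(m-1)},\qquad\text{and}\qquad \theta\ge\frac{e^{-a\lfloor m/2\rfloor}}{m}\ \text{ if }n=1. \tag{2}$$

### B. Main Results

**Theorem 1:** Suppose Conditions $(M)^{(m)}$ and $(G)_{n,a}$ hold, with $m\ge1$, and each $\psi_t$ takes values in an interval of length $\gamma$. Then

$$\Xi\le\frac{24\,m\gamma}{\epsilon_M^{3/2}\sqrt\theta}\quad\text{for static distortions},\qquad \Xi\le\frac{m\gamma}{\epsilon_M\theta}\quad\text{for causal distortions}.$$

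The next result determines the optimal power of $\epsilon_G$ in (1) for model-generated data.

**Theorem 2:** Fix $m\ge2$ and $\epsilon_M\in(0,1)$, and put $L=|\log\epsilon_G|$. Let $\Xi_{\rm st}$ and $\Xi_{\rm ca}$ be the suprema of $\Xi$ over models satisfying $(M)^{(m)}$ and $(G)$, and over static or causal distortions, respectively, satisfying Assumption 1. For all sufficiently small $\epsilon_G$ and all $\delta\in(0,1)$,

$$c\min\{1,\delta L^{-m/2}\epsilon_G^{-\lfloor m/2\rfloor/2}\}\le\Xi_{\rm st}\le C\min\{1,\delta L\,\epsilon_G^{-\lfloor m/2\rfloor/2}\},$$

$$c\min\{1,\delta L^{-m}\epsilon_G^{-\lfloor m/2\rfloor}\}\le\Xi_{\rm ca}\le C\min\{1,\delta L\,\epsilon_G^{-\lfloor m/2\rfloor}\}.$$

The lower bounds hold for time-homogeneous models with $2^m$ states.

Thus Assumption 1 alone does not determine the amplification. Up to logarithmic factors, allowing the distortion to use past data squares it.

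## IV. Gossip Communication Overhead

We now consider the protocol of [1, Section IV]. At a state $x$, let $z\in[-a,0]^n$ be the vector of local log-potentials. The sensors apply an averaging matrix $B$ to $nz$ and then agree on the largest result:

$$\log\widehat G_t=\max_i\ n(Bz)_i. \tag{3}$$

For $\ell$ iterations with gossip matrix $A$, we have $B=A^\ell$. We allow any real matrix $B$ whose row and column sums equal one, so accelerated linear iterations are included. Define

$$\sigma\overset{\rm def}{=}\|B-\tfrac1n\mathbf 1\mathbf 1^\top\|_2,\qquad \Gamma\overset{\rm def}{=}\frac{(m-1)n}{2}\log\cosh\frac a2 .$$

**Theorem 3:** Fix $m\ge1$, $\epsilon_M\in(0,1)$ and $a>0$, and use the protocol (3).

(i) For every $B$ and every model satisfying $(M)^{(m)}$ and $(G)_{n,a}$,

$$\Xi\le Cn^2\sigma e^{\Gamma}.$$

(ii) Let $m\ge2$ and let $n$ be sufficiently large. For every $B$ with $\sigma\le1/(an^{3/2})$, there is such a model, time-homogeneous with $2^{m+1}$ states, and a $\{-1,1\}$-valued function $h$ for which $\eta_t(h)=0$ at all times and

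$$\Xi\ge\sup_t\mathbb E|\widehat\eta_t(h)|\ge c\min\{1,n^{-8}\sigma e^\Gamma\}.$$

(iii) If in (ii) we also have $\sigma\ge n^8e^{-\Gamma}$, then $\sup_t\mathbb E|\widehat\eta_t(h)|\ge1-o(1)$ as $n\to\infty$, uniformly in $B$.

In (iii), the sign $h(X_t)$ is independent of $Y_{1:t-1}$. At a suitable time, the gossip filter nevertheless puts almost all its mass on one value of this sign, and it chooses the wrong value about half of the time.

For symmetric $A$ we have $\sigma=\rho_A^\ell$, which gives the threshold.

**Corollary 1:** Fix $m\ge2$, $\epsilon_M$ and $a$, and let $n\to\infty$. Let $A$ be any symmetric doubly stochastic $n\times n$ matrix with $0<\rho_A<1$. Among models satisfying $(M)^{(m)}$ and $(G)_{n,a}$:

- If $\ell\log(1/\rho_A)\ge\Gamma+3\log n$, then every model has $\Xi\le C/n$.
- If $\log(an^{3/2})\le\ell\log(1/\rho_A)\le\Gamma-8\log n$, then some model has $\Xi\ge1-o(1)$.

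The iteration rule of [1] requires $\rho_A^\ell\le\delta/(n^{3/2}(n-1))$, so it meets the lower restriction on $\ell$ for large $n$. When $m=1$ we have $\Gamma=0$, and part (i) shows that $O(\log n/\log(1/\rho_A))$ iterations suffice. The change from logarithmic to linear cost thus occurs already at $m=2$.

## V. Analysis

### A. Preliminary Results

We use the following strong data processing inequality [3]. If a Markov kernel $Q$ satisfies $\|Q(x,\cdot)-Q(x',\cdot)\|_{\rm tv}\le1-\kappa$ for all $x,x'$, then

$$D(\mu Q\|\nu Q)\le(1-\kappa)D(\mu\|\nu). \tag{4}$$

Let $Q_i(x,\cdot)$ be the law of $(Y_{i+1:i+m},X_{i+m})$ given $X_i=x$.

**Lemma 1:** Under $(M)^{(m)}$ and $(G)_{n,a}$, the kernel $Q_i$ satisfies the hypothesis of (4) with $\kappa=\epsilon_M\theta$.

*Proof:* Couple signal paths started from $x$ and $x'$ so that they agree at time $i+m$ with probability at least $\epsilon_M$. Condition on two paths that agree at that time. The measurements at time $i+m$ can then be taken equal.

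Each of the $r=n(m-1)$ earlier measurements has two conditional laws $P,P'$ with density ratio in $[e^{-a},e^a]$. We use the decomposition behind optimal composition in differential privacy [4]. Put $p=1/(1+e^a)$ and $q=1-p$. Then

$$U=\frac{qP-pP'}{q-p},\qquad U'=\frac{qP'-pP}{q-p}$$

are probability measures, with $P=qU+pU'$ and $P'=pU+qU'$.

The two product laws are therefore images of $\mathrm{Bernoulli}(p)^{\otimes r}$ and $\mathrm{Bernoulli}(q)^{\otimes r}$ under a common kernel. These Bernoulli laws are at total variation distance $1-\theta$. Hence all $r$ measurements can be coupled to agree with probability at least $\theta$. ∎

The next lemma shows that changing the kernel has only a second-order cost.

**Lemma 2:** Let $Q$ satisfy (4), and let $\widetilde Q$ be a Markov kernel. Suppose that, for each $x$, the density of $\widetilde Q(x,\cdot)$ with respect to $Q(x,\cdot)$ has supremum at most $R$ times its infimum, where $R\le4/3$. Then

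$$D(\mu Q\|\nu\widetilde Q)\le(1-\kappa/2)D(\mu\|\nu)+(R-1)^2/2.$$

*Proof:* Write the density as $1+u$. Under $Q(x,\cdot)$, the function $u$ has mean zero. It is at least $-1/4$ and has oscillation at most $R-1$, so its second moment is at most $(R-1)^2/4$.

Thus $Q'=2\widetilde Q-Q$ is a Markov kernel with density $1+2u\ge1/2$. Since $-\log(1+v)\le-v+v^2$ for $v\ge-1/2$,

$$D(Q(x,\cdot)\|Q'(x,\cdot))\le(R-1)^2.$$

The chain rule and data processing give $D(\mu Q\|\nu Q')\le D(\mu\|\nu)+(R-1)^2$. Finally, $\widetilde Q=(Q+Q')/2$, so convexity gives

$$D(\mu Q\|\nu\widetilde Q)\le\tfrac12D(\mu Q\|\nu Q)+\tfrac12D(\mu Q\|\nu Q').$$

Applying (4) to the first term completes the proof. ∎

### B. Proof of Theorem 1

Adding a constant to $\psi_t$ does not affect the filter, so assume $0\le\psi_t\le\gamma$. Put $\kappa=\epsilon_M\theta$. By data processing and Pinsker's inequality,

$$\Xi^2\le2\sup_t\mathbb E\,D(\pi_t\|\widehat\pi_t). \tag{5}$$

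*Static distortions.* Put $\lambda=m\gamma/\epsilon_M$. If $\lambda>1/12$, the claimed bound exceeds 2, so assume $\lambda\le1/12$. Fix $t$ and tilt the joint law of the signal and the measurements:

$$\mathrm d\widetilde{\mathbb P}\propto\exp\Big(\sum_{l=1}^t\psi_l(X_l,Y_l)\Big)\mathrm d\mathbb P.$$

Let $\widetilde\pi_i$ be the law of $X_i$ given $Y_{1:i}$ under $\widetilde{\mathbb P}$. Bayes' formula gives $\widetilde\pi_t=\widehat\pi_t$. Define

$$H_i(x)=\mathbb E\Big\{\exp\sum_{l=i+1}^t\psi_l\ \Big|\ X_i=x\Big\}.$$

We claim that $\sup H_i/\inf H_i\le1+2\lambda$. If $t-i\le m$, the ratio is at most $e^{m\gamma}\le e^\lambda\le1+2\lambda$. Otherwise,

$$M_{i,i+m}H_{i+m}\le H_i\le e^{m\gamma}M_{i,i+m}H_{i+m},$$

and $M_{i,i+m}$ contracts oscillations by the factor $1-\epsilon_M$. Backward induction gives

$$\frac{\sup H_i}{\inf H_i}\le e^{\epsilon_M\lambda}\big(1+2(1-\epsilon_M)\lambda\big)\le e^{\epsilon_M\lambda}(1-\epsilon_M\lambda)(1+2\lambda)\le1+2\lambda.$$

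Let $i+m\le t$. Because the distortion is static, the $\widetilde{\mathbb P}$-law of $(Y_{i+1:i+m},X_{i+m})$ given $(X_{0:i},Y_{1:i})$ depends only on $X_i$. Call this kernel $\widetilde Q_i$. Its density with respect to $Q_i$ is proportional to

$$H_{i+m}(X_{i+m})\ \mathbb E\Big\{\exp\sum_{l=i+1}^{i+m}\psi_l\ \Big|\ X_i,Y_{i+1:i+m},X_{i+m}\Big\}.$$

The ratio of its supremum to its infimum is at most $e^\lambda(1+2\lambda)\le R\overset{\rm def}{=}1+4\lambda\le4/3$.

Put $d_i=\mathbb E\,D(\pi_i\|\widetilde\pi_i)$. The chain rule, applied conditionally on $Y_{1:i}$, and Lemmas 1 and 2 give

$$d_{i+m}\le\mathbb E\,D(\pi_iQ_i\|\widetilde\pi_i\widetilde Q_i)\le(1-\kappa/2)d_i+8\lambda^2.$$

We start this recursion at $i=t\bmod m$. The $\widetilde{\mathbb P}$-law of $(X_{0:i},Y_{1:i})$ has density proportional to $H_i(X_i)\exp\sum_{l\le i}\psi_l$, whose supremum-to-infimum ratio is again at most $R$. The logarithmic inequality used in Lemma 2 gives $d_i\le(R-1)^2/4=4\lambda^2$. Therefore $d_t\le16\lambda^2/\kappa$, and (5) proves the static bound.

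*Causal distortions.* Suppose $\nu'\propto e^g\nu$, where $g$ has oscillation at most $m\gamma$. Hoeffding's lemma and Pinsker's inequality give

$$D(\mu\|\nu')=D(\mu\|\nu)-\mu(g)+\log\nu(e^g)\le\Big(\sqrt{D(\mu\|\nu)}+\frac{m\gamma}{\sqrt8}\Big)^2. \tag{6}$$

Now put $d_i=\mathbb E\,D(\pi_i\|\widehat\pi_i)$. Let $\pi'_{i+m}$ result from $m$ exact filtering steps started at $\widehat\pi_i$. The chain rule and (4) give $\mathbb E\,D(\pi_{i+m}\|\pi'_{i+m})\le(1-\kappa)d_i$. Inequality (6) applies with $\nu=\pi'_{i+m}$ and $\nu'=\widehat\pi_{i+m}$. By Minkowski's inequality,

$$\sqrt{d_{i+m}}\le(1-\kappa/2)\sqrt{d_i}+m\gamma/\sqrt8.$$

For $i<m$, (6) gives $\sqrt{d_i}\le m\gamma/\sqrt8$. Hence $\sqrt{d_t}\le m\gamma/(\sqrt2\kappa)$ for all $t$, and (5) completes the proof. ∎

### C. A Model with a Hidden Sign

All the lower bounds use one construction. Let $k=m-1\ge1$, and let $S_{-k}=\dots=S_0$ be a single fair sign. For $t\ge1$, let the products $J_t=S_tS_{t-1}$ be independent, with

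$$\mathbb P\{J_t=-1\}=\epsilon_M/(1+\epsilon_M).$$

The state is $X_t=(S_{t-k},\dots,S_t)$. Then $X_{t+m}=(S_{t+1},\dots,S_{t+m})$ depends on $X_t$ only through the transition from $S_t$ to $S_{t+1}$. Thus $(M)^{(m)}$ holds.

Sensor $j$ observes

$$V_{j,t}=S_tS_{t-k}(-1)^{\zeta_{j,t}},$$

where the $\zeta_{j,t}$ are independent Bernoulli variables with parameter $p=1/(1+e^\alpha)$, and $\alpha>0$ will be chosen later. Write $q=1-p$, $\zeta_t=(\zeta_{j,t})_j$, and

$$\beta=(2\sqrt{pq})^n=\cosh(\alpha/2)^{-n}.$$

The test function is $h(X_{t+1})=S_t$. Reversing every $S_t$ leaves the measurements unchanged, so $\eta_t(h)=0$.

Fix a horizon $T$. For a candidate path $s\in\{-1,1\}^{\{0,\dots,T\}}$, put $s_t=s_0$ for $t<0$, and let $\zeta_t(s)\in\{0,1\}^n$ indicate the sensors with $V_{j,t}\ne s_ts_{t-k}$. Given a function $\Lambda:\{0,1\}^n\to[1,e]$, define the random probability measure

$$\Pi(s)\propto\mathbb P\{S_{0:T}=s\}\prod_{t=1}^Te^{-\alpha|\zeta_t(s)|}\Lambda(\zeta_t(s)),$$

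where $|\zeta|$ is the number of ones in $\zeta$. It is invariant under $s\mapsto-s$. When $\Lambda=1$, it is the true posterior. For $0\le t\le T$, let

$$\mathcal B_t=\{s:\ s_ts_T\ne S_tS_T\ \text{ or }\ s_ts_{t-k}\ne S_tS_{t-k}\}.$$

The next lemma shows that relative signs can be recovered over very long intervals.

**Lemma 3:** If $\beta$ is smaller than a constant depending only on $m$ and $\epsilon_M$, then for $0\le t\le T$,

$$\mathbb E\,\Pi(\mathcal B_t)\le\Delta\overset{\rm def}{=}C(\beta+T\Theta),$$

where $\Theta=\beta^k$. If $n=1$ and $\Lambda=1$, one may instead take $\Theta=\alpha^ke^{-\alpha\lfloor m/2\rfloor}$.

*Proof:* Let $\mathcal D(s)=\{1\le i\le T:s_is_{i-1}\ne J_i\}$. Split this set into *clusters* wherever consecutive elements differ by more than $k$. For $\mathcal C\subset\{1,\dots,T\}$, define

$$\partial\mathcal C=\{1\le i\le T:\ |\mathcal C\cap(i-k,i]|\text{ is odd}\}.$$

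The map $\partial$ is linear over $\mathbb F_2$, and $\min\mathcal C\in\partial\mathcal C$ for nonempty $\mathcal C$. It is therefore injective.

We have $\zeta_i(s)=\mathbf 1-\zeta_i$ for $i\in\partial\mathcal D(s)$, and $\zeta_i(s)=\zeta_i$ otherwise. Each window $(i-k,i]$ meets at most one cluster. Consequently, deleting a cluster $\mathcal C$ while keeping $s_0$ fixed divides $\Pi(s)$ by $R_{\mathcal C}=R'_{\mathcal C}R''_{\mathcal C}$, where

$$R'_{\mathcal C}=\prod_{i\in\mathcal C}\epsilon_M^{J_i},\qquad R''_{\mathcal C}=\prod_{i\in\partial\mathcal C}e^{-\alpha(n-2|\zeta_i|)}\frac{\Lambda(\mathbf 1-\zeta_i)}{\Lambda(\zeta_i)}.$$

Deletion is injective on the paths that have $\mathcal C$ as a cluster. Their total $\Pi$-mass is thus at most $\min(1,R_{\mathcal C})\le\sqrt{R_{\mathcal C}}$. Let $P_{\mathcal C}$ be the expectation of this mass, and put $b=2\sqrt{\epsilon_M}/(1+\epsilon_M)<1$. By independence, and since $\sqrt e<2$,

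$$P_{\mathcal C}\le b^{|\mathcal C|}(2\beta)^{|\partial\mathcal C|}.$$

Consider clusters with a given minimum and a given span $d=\max\mathcal C-\min\mathcal C$. They have $|\mathcal C|\ge d/k$, and $\partial\mathcal C$ lies in a fixed interval of $d+k$ integers. Put $\lambda_0=b^{-1/(2k)}-1$ and assume $2\beta\le\lambda_0$. For $1\le w\le k+1$, injectivity of $\partial$ gives

$$\sum_{\mathcal C:\,|\partial\mathcal C|\ge w}P_{\mathcal C}\le b^{d/k}\sum_{i\ge w}\binom{d+k}i(2\beta)^i\le b^{d/k}\Big(\frac{2\beta}{\lambda_0}\Big)^w(1+\lambda_0)^{d+k}\le Cb^{d/(2k)}\beta^w. \tag{7}$$

Say that $\mathcal C$ *covers* $i$ if $\min\mathcal C\le i\le\max\mathcal C+k-1$. A cluster of span $d$ covering a given time has at most $d+k$ possible minima. By (7) with $w=1$, the clusters covering $t$ or $T$ contribute at most $C\beta$ in total.

Suppose $s\in\mathcal B_t$ and none of its clusters covers $t$ or $T$. Then $t\notin\partial\mathcal D(s)$, so $s_ts_T\ne S_tS_T$. Hence some cluster $\mathcal C\subset(t,T-k]$ has odd size. For each residue class modulo $k$, the windows $(i-k,i]$ with $1\le i\le T$ in that class partition $\mathcal C$. One of these windows contains an odd number of its points. It follows that $|\partial\mathcal C|\ge k$. Summing (7) with $w=k$ over spans and minima gives $CT\beta^k$, which proves the first claim.

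Now let $n=1$ and $\Lambda=1$, and fix the minimum of the cluster. By (7), clusters with $|\partial\mathcal C|\ge k+1=m$ contribute at most $C\beta^m\le Ce^{-\alpha m/2}$. Clusters of span greater than $C_1\alpha$ satisfy the same total bound, if $C_1=C_1(m,\epsilon_M)$ is large enough.

There remain at most $(C_1\alpha+k)^k$ clusters with $|\partial\mathcal C|=k$. The variable $R'_{\mathcal C}$ has mean one and is independent of $R''_{\mathcal C}$. For each remaining cluster, Jensen's inequality gives

$$P_{\mathcal C}\le\mathbb E\min(1,R''_{\mathcal C})=\sum_{i=0}^k\binom ki\min(p^iq^{k-i},q^ip^{k-i})\le2^ke^{-\alpha\lceil k/2\rceil}.$$

Since $\lceil k/2\rceil=\lfloor m/2\rfloor$, the second claim follows. ∎

We next break the sign symmetry. Let $f_1,\dots,f_T$ be independent fair signs, independent of $(S,\zeta)$. Given a function $\tau:\{0,1\}^n\to[-\tau_*,\tau_*]$ with $\tau_*\le1/2$, put

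$$w(s)=\prod_{t=1}^T\big(1+\tau(\zeta_t(s))f_ts_t\big),\qquad \widehat s_T=\frac{\sum_ss_T\,w(s)\Pi(s)}{\sum_sw(s)\Pi(s)}. \tag{8}$$

Write $\bar\tau=\mathbb E\{\tau(\zeta_1)^2\}^{1/2}$, assumed positive, and $K=\bar\tau\sqrt T$.

**Lemma 4:** Consider any sequence of such systems to which Lemma 3 applies, with $K$ bounded, $\tau_*/K\to0$, and $(\tau_*/\bar\tau)^2\Delta\to0$. If $Z$ is standard normal, then

$$\mathbb E|\widehat s_T|=\mathbb E|\tanh(KZ)|+o(K).$$

*Proof:* Write $\tau_t=\tau(\zeta_t)$, and define

$$w_\pm=\prod_{t=1}^T(1\pm\tau_tf_tS_tS_T),\qquad \bar w_\pm=2\sum_{s:\,s_T=\pm1}w(s)\Pi(s).$$

Then

$$\widehat s_T=\frac{\bar w_+-\bar w_-}{\bar w_++\bar w_-},\qquad \frac{w_+-w_-}{w_++w_-}=\tanh\Sigma,\qquad \Sigma\overset{\rm def}{=}\sum_{t=1}^Tf_tS_tS_T\operatorname{artanh}\tau_t.$$

Condition on $(S,\zeta)$, and fix $s$ with $s_T=\pm1$. Both $w(s)$ and $w_\pm$ are densities of product measures with respect to the uniform law of $f$. Their $t$th factors agree unless $s\in\mathcal B_t$. Let $I(s)$ be the number of such exceptional times.

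At an exceptional time, the relative entropy between the factors is at most their $\chi^2$ divergence, which is at most $4\tau_*^2/(1-\tau_*^2)\le16\tau_*^2/3$. Pinsker's inequality gives

$$\mathbb E_f|w(s)-w_\pm|\le4\tau_*\sqrt{I(s)}.$$

Neither $\Pi$ nor $I$ depends on $f$, and both are invariant under $s\mapsto-s$. Lemma 3 and Jensen's inequality therefore yield

$$\mathbb E|\bar w_\pm-w_\pm|\le4\tau_*\sqrt{T\Delta}=o(K). \tag{9}$$

Put $\Omega=\sum_t\tau_t^2$. It has mean $K^2$ and variance at most $\tau_*^2K^2$, so $\mathbb P\{\Omega>K^2+1\}=o(K)$. Moreover,

$$w_++w_-\ge2\prod_t(1-\tau_t^2)^{1/2}\ge2e^{-\Omega},$$

and

$$|\widehat s_T-\tanh\Sigma|\le2\,\frac{|\bar w_+-w_+|+|\bar w_--w_-|}{w_++w_-}.$$

Since $K$ is bounded, these estimates and (9) give $\mathbb E|\widehat s_T-\tanh\Sigma|=o(K)$.

The variables $f_tS_tS_T$ are independent fair signs, independent of $\zeta$. Thus $\Sigma/K$ is a sum of independent symmetric terms, each bounded by $2\tau_*/K\to0$. Its variance tends to one, because $\tau_*\to0$. By Lindeberg's theorem it converges in law to $Z$. The second moments are bounded, so it also converges in the Wasserstein-1 distance. The functions $x\mapsto|\tanh(Kx)|/K$ are all 1-Lipschitz, and the result follows. ∎

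Note that $\mathbb E|\tanh(KZ)|\ge c\min(1,K)$. Because Lemma 4 holds along every admissible sequence, the bounds derived from it below are uniform in $\delta$ and in $B$.

### D. Proof of Theorem 2

The upper bounds follow from Theorem 1 with $n=1$ and $\gamma=2\delta L$, together with (2) and $\Xi\le2$.

For the lower bounds, use the model of Subsection V-C with $n=1$, $\alpha=L-1$ and $\Lambda=1$. The measurement is $Y_t=(V_t,f_t)$, where the $f_t$ are independent fair signs carrying no information. Take

$$G_t=\exp(-1-\alpha\zeta_t(s))\in[\epsilon_G,e^{-1}],\qquad T=\lfloor\alpha^{-m}e^{\alpha\lfloor m/2\rfloor}\rfloor.$$

As $\epsilon_G\to0$, we have $T\to\infty$, and the second form of Lemma 3 gives $\Delta\to0$. Since $|\log G_t|\ge1$, every distortion with $|\psi_t|\le\delta$ satisfies Assumption 1.

*Static distortion.* Let $\widehat G_t=G_t(1+\tau f_ts_t)$, with the constant $\tau=\min(\delta/2,T^{-1/2})$. Then $|\psi_t|\le\delta$, and $\widehat\eta_{T+1}(h)$ equals $\widehat s_T$ in (8). Lemma 4 applies with $\tau_*=\bar\tau=\tau$. It gives $\Xi\ge c\min(1,\delta\sqrt T)$, as required.

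*Causal distortion.* Let $g_t$ be a maximum a posteriori estimate of $S_0S_t$ from $V_{1:t}$. It errs no more often than a posterior sample does. Applying Lemma 3 to $\mathcal B_0$ with horizon $t$, we obtain $\mathbb P\{g_t\ne S_0S_t\}\le\Delta$ for $t\le T$.

Let $\psi_t=\tau g_ts_t$ with $\tau=\min(\delta,1/T)$. The distorted path posterior is proportional to $\Pi(s)\exp(\tau\sum_tg_ts_t)$. If the exponent is replaced by $\tau Tg_Ts_T$, the mean of $s_T$ becomes exactly $g_T\tanh(\tau T)$.

Both exponents lie in $[-1,1]$, and they differ by at most $2\tau\,\#\{t:g_ts_t\ne g_Ts_T\}$. Because $\Pi$ is the true posterior,

$$\mathbb E\,\Pi\{s:g_ts_t\ne g_Ts_T\}=\mathbb P\{g_tS_t\ne g_TS_T\}\le2\Delta.$$

Hence $\mathbb E|\widehat\eta_{T+1}(h)-g_T\tanh(\tau T)|\le C\tau T\Delta=o(\tau T)$. This gives $\Xi\ge c\min(1,\delta T)$. ∎

### E. Proof of Theorem 3

Put $W=nB-\mathbf 1\mathbf 1^\top$ and $F(z)=\max_i(Wz)_i$. The protocol (3) produces the static distortion $\psi_t=F(z)$. We have $W\mathbf 1=0$, $\mathbf 1^\top W=0$ and $\|W\|_2=n\sigma$. Thus $F$ is unchanged when a multiple of $\mathbf 1$ is added to $z$, and

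$$0\le F(z)\le an^{3/2}\sigma\qquad\text{for }z\in[-a,0]^n. \tag{10}$$

Part (i) follows from Theorem 1, (2) and (10).

For parts (ii) and (iii), assume $0<\sigma\le1/(an^{3/2})$; the lower bound is trivial when $\sigma=0$. We modify one sensor so that gossip itself produces the factor $w(s)$ in (8).

*The modified sensor.* Take $\alpha=a-\log(1+1/n)$. Append to $X_t$ a fair sign $\omega_t$, drawn independently at every time. This preserves $(M)^{(m)}$.

One sensor $j_0$, chosen below, reports two further signs $(f_t,v_t)$. Given the state and $V_{j_0,t}$, their probability mass function is

$$\tfrac14(1+\chi v\omega_t/n),\qquad \chi=1\{V_{j_0,t}=S_tS_{t-k},\ fS_t=1\}.$$

With $\zeta$, $\chi$ and $\omega$ evaluated at a candidate state, the local log-potentials are

$$z_j=-\log(1+1/n)-\alpha\zeta_j+1\{j=j_0\}\log(1+\chi v_t\omega/n).$$

They lie in $[-a,0]$ for large $n$, so $(G)_{n,a}$ holds.

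In the exact filter, averaging over $\omega_t$ removes the extra factor. In particular, the $f_t$ are independent fair signs, independent of $(S,\zeta)$, and we still have $\eta_t(h)=0$.

In the gossip filter, averaging over $\omega_t$ leaves a constant multiple of $e^{-\alpha|\zeta|}\Lambda^\pm(\zeta)$, where $\pm$ is the sign of $f_ts_t$. Here $\Lambda^-(\zeta)=e^{F(-\alpha\zeta)}$. If $\zeta_{j_0}=1$, then $\Lambda^+(\zeta)=\Lambda^-(\zeta)$. Otherwise,

$$\Lambda^+(\zeta)=\sum_{o=\pm1}\frac{1+o/n}{2}\exp F\big(-\alpha\zeta+\log(1+o/n)\,\mathbf e_{j_0}\big),$$

where $\mathbf e_j$ is the $j$th coordinate vector. By (10), both functions take values in $[1,e]$. Define

$$\Lambda=\frac{\Lambda^++\Lambda^-}2,\qquad \phi_{j_0}=\log\frac{\Lambda^+}{\Lambda^-},\qquad \tau=\tanh\frac{\phi_{j_0}}2.$$

Then $\Lambda^\pm=\Lambda(1\pm\tau)$, so $\widehat\eta_{T+1}(h)$ is exactly $\widehat s_T$ in (8). Since $|W_{ij}|\le n\sigma$ and $|\log(1\pm1/n)|\le2/n$, we have $|\phi_{j_0}|\le2\sigma$. We may therefore take $\tau_*=\sigma$.

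*Choice of the sensor.* Fix $\zeta$, and let $i^*$ attain the maximum in $F(-\alpha\zeta)$. For every $j$ and every real $x$,

$$F(-\alpha\zeta+x\mathbf e_j)\ge F(-\alpha\zeta)+xW_{i^*j}.$$

Jensen's inequality gives

$$\phi_j(\zeta)\ge(1-\zeta_j)W_{i^*j}D_n,\qquad D_n=\sum_{o=\pm1}\frac{1+o/n}2\log(1+o/n)\ge\frac1{2n^2}.$$

Sum over $j$ and use $W\mathbf 1=0$. Since the coordinates of $W\zeta$ sum to zero,

$$\sum_j\phi_j(\zeta)\ge D_n\max_i(-W\zeta)_i\ge\frac{\|W\zeta\|_2}{4n^3}.$$

For the random vector $\zeta_1$, we have $\|W\zeta_1\|_2\le n^{3/2}\sigma$ and

$$\mathbb E\|W\zeta_1\|_2^2=pq\sum_{i,j}W_{ij}^2\ge pq\,n^2\sigma^2.$$

Hence $\mathbb E\|W\zeta_1\|_2\ge pq\sqrt n\,\sigma$. Some sensor $j_0$ therefore satisfies $\mathbb E\phi_{j_0}(\zeta_1)\ge pq\,\sigma n^{-7/2}/4$, and we choose it. Since $|\tanh(\phi/2)|\ge|\phi|/4$ for $|\phi|\le2$,

$$c\,n^{-7/2}\sigma\le\bar\tau\le\sigma. \tag{11}$$

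*Choice of the horizon.* Since $0\le a-\alpha\le1/n$, we have $\beta^k\le e^{k/2}e^{-2\Gamma}$. Fix $K_0\ge1$ and set

$$T=\min\big\{\lfloor n^{-8}e^{2\Gamma}\rfloor,\ \lceil K_0^2/\bar\tau^2\rceil\big\}.$$

For large $n$, Lemma 3 gives $\Delta\le Cn^{-8}$. By (11), $(\tau_*/\bar\tau)^2\Delta\le C/n$, and

$$\min\{K_0,\ c\,n^{-15/2}\sigma e^\Gamma\}\le K\le K_0+\sigma. \tag{12}$$

In particular, $K$ is bounded and $\tau_*/K\le\max\{\sigma,Cn^{15/2}e^{-\Gamma}\}\to0$. Lemma 4 applies, and the choice $K_0=1$ proves (ii).

If $\sigma\ge n^8e^{-\Gamma}$, then (12) gives $K\to K_0$. Along any sequence of such matrices,

$$\liminf_{n\to\infty}\ \sup_t\mathbb E|\widehat\eta_t(h)|\ge\mathbb E|\tanh(K_0Z)|.$$

The model does not depend on $K_0$. Letting $K_0\to\infty$ proves (iii). ∎

## VI. Numerical Values

The table gives the leading coefficient of $n/\log(1/\rho_A)$ in the iteration count. Combining (1) with the iteration rule of [1] gives the sufficient coefficient $(2m-1)a$. The optimal coefficient is $\Gamma/n$. The entries are evaluations of these two formulas; no simulation is involved.

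| $e^a$ | $m$ | From [1] | Optimal |
|---|---|---|---|
| 3/2 | 2 | 1.22 | 0.0102 |
| 9 | 2 | 6.59 | 0.255 |
| 9 | 5 | 19.8 | 1.02 |

Since $\log\cosh(a/2)<a/2$, the improvement always exceeds a factor of eight.

The failure below the threshold need not take exponentially long. By (11), the model of Theorem 3(iii) reaches any fixed bias level below one within $O(n^7\sigma^{-2})$ time steps. This is polynomial in $n$ when $\ell\log(1/\rho_A)=O(\log n)$.

## VII. Discussion and Related Work

The bound (1) rests on the Feynman-Kac stability theory of Del Moral [2]. The Hilbert-metric approach of Le Gland and Oudjane [5] offers a sharper route for arbitrary data: Birkhoff's contraction theorem, applied to blocks of $m$ steps, gives the exponent $m-1$. The static exponent in Theorem 2 is smaller for every $m\ge2$, and the causal exponent is smaller for every $m\ge3$. Del Moral and Gerber [6] recently obtained time-uniform perturbation bounds under conditions that permit unstable signals on non-compact spaces. Their estimates have a model-dependent constant, whereas our subject is the optimal size of the amplification under the conditions of [1].

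For model-generated data, Boyen and Koller [7] used contraction of relative entropy to control approximate filters. The causal half of Theorem 1 adapts their approach to the block kernel of Lemma 1. McDonald and Yüksel [8] proved stability in expectation using Dobrushin coefficients. González *et al.* [9] bounded the error caused by misspecified dynamics by the one-step discrepancy divided by a contraction gap. The static half of Theorem 1 depends on $\theta$ only through its square root. It combines Lemma 2 with the classical Doob transform of the tilted joint law.

In distributed filtering, Kalogerias and Petropulu [10] gave sufficient consensus iteration counts over a finite horizon for finite-state models with Gaussian measurements. Their counts grow with the horizon. Kayaalp *et al.* [11] bounded the disagreement between a diffusion strategy and the centralized filter. Theorem 3 concerns an unbounded horizon and provides a converse for each averaging matrix.

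The hidden-sign model is a noisy, lagged relative of Kaijser's example [12] and of the product-observation models of Rebeschini and van Handel [13]. The cluster argument in Lemma 3 follows the error-event bounds for convolutional codes [14]. The idea that a weak random field accumulates as the square root of the size of an ordered region goes back to Imry and Ma [15]. What is added here is the use of the lag $m-1$ to attain the optimal exponent under $(M)^{(m)}$, and a sensor that turns gossip error into such a field on any network.

## VIII. Concluding Remarks

For fixed $m\ge2$ and $\epsilon_M$, we have found the optimal powers of $\epsilon_G$ in the time-uniform bias on model-generated data. For fixed $a$ as well, we have located the worst-case threshold for the protocol of [1] to within $O(\log n/\log(1/\rho_A))$ iterations.

The lower bounds are worst-case statements over models, and a particular tracking problem may need far fewer iterations. They do not restrict exact aggregation, for which $\sigma=0$. We have not optimized the polynomial factors in $n$, the logarithmic factors in $\epsilon_G$, the dependence of the constants on $m$ and $\epsilon_M$, or the finite-particle sampling term.
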